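# The Complexity of the Depth of a Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of linear programs needed to peel a set of $n$ points in $\mathbf E^d$ into its convex layers is studied. It is shown that, in every dimension, $O(n\log n)$ extreme point and separation problems suffice, together with $O(n)$ scans of the input. For fixed $d\ge4$ and any $\varepsilon>0$, this yields a deterministic algorithm using $O(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon})$ real arithmetic operations, which is within a factor $n^\varepsilon$ of the known bound for the first layer alone. In four and five dimensions the exponent falls from $8/5$ to $4/3$. A second method obtains the same total time for reporting new extreme points while points are deleted in an arbitrary order.

## 1. Introduction

Many geometric problems in higher dimensions can be solved without building a convex hull, by asking a series of linear programming questions about it. The cost then depends on how many questions are asked. One such problem is to find the depth of a set, which is the number of times the extreme points must be removed before nothing is left. In the plane all the layers can be found in $O(n\log n)$ operations [7], and in three dimensions in $O(n\log^4n)$ [5]. From four dimensions on, the known bounds for all the layers have exceeded those for one layer by a power of $n$.

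Dobkin and Reiss [9] include the depth of a set in their list of problems equivalent to linear programming. Most of their reductions turn one instance into one instance. The reduction for depth solves $O(n^2)$ extreme point problems, since each surviving point is tested again after each layer is removed. In this paper we ask whether that repetition is necessary. One test per point finds the first layer. How many tests per point are needed to find them all?

Later work reduced the running time, but we have not seen this question raised. Put
$$D=\lfloor d/2\rfloor,\qquad \alpha=1-\frac1{D+1}.$$
For fixed $d$, Matoušek [13] finds the first layer in $O(n^{2\alpha+\varepsilon})$ operations. Chan [4] finds it in $(n+(nh)^\alpha)\log^{O(1)}n$ operations when it has $h$ points. For all the layers, Ottmann, Schuierer and Soundaralakshmi [16] give the bound $O(n^2)$, and Chan [4] gives $O(n^{2-2/(D^2+1)+\varepsilon})$. The last is the best bound known to us for $d\ge4$.

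We show that $O(\log n)$ tests per point are enough on average, whatever the dimension, if we may also find $O(n)$ separating hyperplanes and maximize $O(n)$ linear functions over subsets of the input. For fixed $d\ge4$ it follows that the first $k$ layers, containing $H$ points in all, can be found in $O(n^{\varepsilon}(n+(nH)^\alpha))$ operations. Apart from $\varepsilon$, the exponents of $n$ compare as follows.

| $d$ | First layer [13] | All layers [4] | All layers, this paper |
|---|---|---|---|
| 4, 5 | $4/3$ | $8/5$ | $4/3$ |
| 6, 7 | $3/2$ | $9/5$ | $3/2$ |
| 8, 9 | $8/5$ | $32/17$ | $8/5$ |

We use two independent methods. The first builds all the layers at once, and assigns a point its exact depth while the layers outside it may still be incomplete. For one layer it is the algorithm of Clarkson [8] (see also [4, 16]), which separates a point from the vertices found so far and maximizes in the separating direction. Searching among partly built layers is also familiar from sweep algorithms for layers of maxima (see [14]), where sorting on a coordinate gives a valid order of insertion. Sorting does not do this for convex layers. Our contribution is a recursion that discovers a valid order and selects each point at most twice.

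The second method permits an adversary to choose which points are deleted. It keeps an enclosing simplex for each point that is not yet extreme, and needs only $O(nd^2\log^3n)$ searches for such simplices. This is an instance of the job and machine problem of Bhattacharya, Saranurak and Sukprasert [3], whose analysis was corrected and extended by Haeupler and Paramonov [12]. We share their use of doubling time scales. Their schemes would require us to sample random enclosing simplices, while ours is deterministic and accepts whichever simplex a search returns.

## 2. Definitions

Throughout, $P$ is a set of $n\ge2$ distinct points in $\mathbf E^d$, not necessarily in general position. The dot product is written $(f,x)$, and the convex hull of $X$ is written $\operatorname{conv}X$. The hull of the empty set is empty. A point $p\in X$ is *extreme* in $X$ if $p\notin\operatorname{conv}(X\setminus\{p\})$. Logarithms are to base 2. Running times count real arithmetic operations and comparisons, along with the usual bookkeeping.

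**Definition 1.** Let $P_1=P$. The *layer* $L_t$ is the set of extreme points of $P_t$, and $P_{t+1}=P_t\setminus L_t$. For $p\in L_t$ we write $\operatorname{depth}(p)=t$. The depth of $P$ is the largest depth of one of its points.

**Definition 2.** The *top point* of a finite nonempty set $X$ in direction $f$ is the lexicographically greatest of the points of $X$ that maximize $(f,x)$.

A top point of $X$ is always extreme in $X$.

## 3. Forms of the problem

We treat the depth problem in the following form, which includes the original one as the case $k=n$.

**First $k$ layers**
*Given:* The set $P$ and an integer $k$, $1\le k\le n$.
*Find:* $L_1,\dots,L_k$.

We write $H=|L_1|+\dots+|L_k|$. Our reductions use four subproblems, in each of which $p\in P$ and $X\subseteq P$. The first two are taken from [9].

**Extreme point**
*Given:* $p$ and $X$.
*Determine:* Whether $p\notin\operatorname{conv}X$.

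**Separation**
*Given:* $p$ and $X$ with $p\notin\operatorname{conv}X$.
*Find:* A vector $f$ with $(f,p)>(f,x)$ for all $x\in X$.

**Witness**
*Given:* $p$ and $X$.
*Find:* A set of at most $d+1$ points of $X$ whose hull contains $p$, or report that there is none.

**Top point**
*Given:* A nonempty $X$ and a vector $f$.
*Find:* The top point of $X$ in direction $f$.

By Carathéodory's theorem a witness exists exactly when $p\in\operatorname{conv}X$. The first three subproblems are linear programs. The fourth is solved by a scan in $O(nd)$ operations.

## 4. Partial peelings

The depth of a point can often be certified from small parts of the layers.

**Definition 3.** A *partial peeling* is a sequence of sets $Z_1,Z_2,\dots$ such that, for all $t\ge1$,
$$Z_t\subseteq L_t\qquad\text{and}\qquad Z_{t+1}\subseteq\operatorname{conv}Z_t .$$
The points of $U=P\setminus\bigcup_tZ_t$ are *unassigned*. For $p\in U$, $\operatorname{level}(p)$ is the least $t\ge 1$ with $p\notin\operatorname{conv}Z_t$.

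The hulls of the $Z_t$ are nested. Thus $\operatorname{level}(p)\le k$ if and only if $p\notin\operatorname{conv}Z_k$, and a level can be found by binary search. Levels never decrease when points are added to the $Z_t$.

**Lemma 1.** *In a partial peeling, let $p\in U$ and $t=\operatorname{level}(p)$. Then*

(1) *$\operatorname{depth}(p)\ge t$;*

(2) *if $f$ separates $p$ from $Z_t$, and $q$ is the top point of $U$ in direction $f$, then $q\notin\operatorname{conv}Z_t$ and $\operatorname{depth}(q)\le t$;*

(3) *if $\operatorname{depth}(p)=t$, then moving $p$ from $U$ to $Z_t$ gives a partial peeling.*

**Proof.** (1) For each $s<t$ we have $p\in\operatorname{conv}Z_s$ and $Z_s\subseteq P_s\setminus\{p\}$. Hence $p\notin L_s$.

(2) For every $z\in\operatorname{conv}Z_t$ we have $(f,q)\ge(f,p)>(f,z)$, so $q\notin\operatorname{conv}Z_t$. Every point of $P_t$ either is unassigned or lies in some $Z_s$ with $s\ge t$. Thus $P_t\subseteq U\cup\operatorname{conv}Z_t$. If $q\in P_t$, it follows that $q$ is the top point of $P_t$, and so has depth $t$. If $q\notin P_t$, its depth is less than $t$.

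(3) We have $p\in L_t$, and $p\in\operatorname{conv}Z_{t-1}$ if $t>1$. Enlarging $Z_t$ preserves $Z_{t+1}\subseteq\operatorname{conv}Z_t$. ∎

## 5. Main result

Lemma 1 bounds the depth of one point from below and that of another from above. We now make the two bounds meet.

**Theorem 1.** *In any dimension, the first $k$ layers can be found deterministically by solving at most*

(a) *$n+3H+2H\lceil\log k\rceil$ extreme point problems,*

(b) *$2H$ separation problems, and*

(c) *$2H$ top point problems.*

*In* (a) *and* (b) *the set $X$ is always one of $k$ growing sets $Z_t\subseteq L_t$. In* (c) *it is a single shrinking set. In particular, $O(n\log n)$ such problems determine the depth of every point.*

**Proof.** Begin with every $Z_t$ empty, and call the following procedure as $\mathrm{SETTLE}(p,k)$ for each $p\in P$ in turn.

> $\mathrm{SETTLE}(p,j)$: While $p\in U$ and $\operatorname{level}(p)\le j$, do the following.
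>
> A. Compute $t=\operatorname{level}(p)$.
>
> B. Find $f$ separating $p$ from $Z_t$, and *select* the top point $q$ of $U$ in direction $f$.
>
> C. If $q\ne p$, call $\mathrm{SETTLE}(q,t-1)$.
>
> D. If $q$ is still in $U$, move it to $Z_t$.

One execution of A–D will be called a *pass at level $t$*. The proof has four parts.

(1) *A call $\mathrm{SETTLE}(p,j)$ terminates, preserves the partial peeling, and changes only $Z_1,\dots,Z_j$. On return, either $p$ is assigned or $\operatorname{level}(p)>j$.*

We use induction on $j$. For $j=0$ the call returns at once. Otherwise, consider a pass at level $t\le j$. By Lemma 1(2), $\operatorname{depth}(q)\le t$. Suppose that $q$ is still unassigned at step D. Then $\operatorname{level}(q)\ge t$, by step A if $q=p$ and by the induction hypothesis if $q\neq p$. Lemma 1(1) now gives
$$t\le\operatorname{level}(q)\le\operatorname{depth}(q)\le t,$$
so Lemma 1(3) permits the move. In every pass the selected point ends up assigned. Hence the loop terminates, and its exit condition is the last assertion.

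(2) *At the end, $Z_t=L_t$ for all $t\le k$.*

By (1), and since levels never decrease, every point left in $U$ has level greater than $k$. By Lemma 1(1) its depth is greater than $k$. All other points have been assigned to their correct layers. Exactly $H$ points have been assigned.

(3) *Each point is selected at most twice, and is the argument of at most one call made in step C.*

Consider the first selection of a point $q$, in a pass at level $t$. If $q=p$ in that pass, then $q$ is assigned immediately. Otherwise $\mathrm{SETTLE}(q,t-1)$ is called. Any further selection of $q$ must occur during this call, since step D follows it.

Consider a pass of this call's own loop, at level $t'=\operatorname{level}(q)$. If the pass selects $q$, then step C is skipped and $q$ is assigned. Suppose it selects another point. Every pass nested within it has some level $s<t'$, and by Lemma 1(2) selects a point outside $\operatorname{conv}Z_s$. But $q\in\operatorname{conv}Z_s$ for all $s<t'$, and this remains true as the sets grow. No nested pass can therefore select $q$. This proves (3).

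(4) *The stated counts hold.*

Every selected point is eventually assigned. By (3) there are at most $2H$ passes and at most $n+H$ calls. The loop condition is tested once per pass and once more per call, and each test needs at most one extreme point problem. Each pass also needs at most $\lceil\log k\rceil$ extreme point problems for step A, one separation problem and one top point problem. ∎

## 6. Other orders of deletion

Theorem 1 relies on the rule by which layers are removed, and it uses coordinates when it finds top points. We next give a method that does neither.

**Extreme points under deletion**
*Given:* Sets $P=V_1\supsetneq V_2\supsetneq\dots\supsetneq V_T\neq\emptyset$. The points deleted to form $V_{t+1}$ are revealed only after round $t$, and may depend on all earlier answers.
*Find:* In round $t$, the extreme points of $V_t$ that have not been reported before.

A point that has a surviving witness needs no attention. The danger is that one deletion destroys many witnesses, and that their replacements again share a point which is about to be deleted. We avoid this by making each point rest from service whenever the number of times it has been used grows by a small fraction.

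**Theorem 2.** *In any dimension $d$, extreme points under deletion can be found deterministically by solving $O(nd^2\log^3n)$ witness problems. Each is posed for a point $p$ and a set $R\setminus\{p\}$, where $R$ is one of $O(\log n)$ sets that together undergo $O(nd\log^3n)$ insertions and deletions. The remaining work is $O(nd^3\log^3n)$ and makes no use of coordinates.*

**Proof.** Put
$$r=d+1,\qquad J=\lfloor\log n\rfloor+1,\qquad K=4rJ,\qquad B=2KJ.$$
The algorithm records *uses* of each point $q$. These uses are divided into consecutive blocks numbered $i=0,1,\dots$, where block $i$ consists of $2^{\lfloor i/K\rfloor}$ uses. Let $b(q)$ be the latest round in which $q$ completed a block, or $0$ if it has completed none. In round $t$ we maintain $V_t$ and the sets
$$R_j=\{q\in V_t: b(q)\le t-2^j\},\qquad 0\le j<J,$$
updating them as soon as any $b(q)$ changes. Each point $p$ also has a number $a(p)$, initially $0$.

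A point $p\in V_t$ that has not been reported is *served* in round $t$ if $t=1$ or if its witness is not contained in $V_t$. Points are served one at a time. To serve $p$, set $j=\lfloor\log(t-a(p))\rfloor$ and look for a witness in $R_j\setminus\{p\}$. There are two outcomes.

- *Success.* A witness is found. Keep it, and record one use of each of its members.
- *Failure.* Set $a(p)=t$ and look for a witness in $V_t\setminus\{p\}$. If one is found, keep it, recording no uses. If not, report $p$.

A point is served at most once per round, so $1\le t-a(p)\le n$ and $j$ is in range. At the end of each round every surviving unreported point has a witness, and every surviving reported point is extreme. The answers are therefore correct. We bound the work in five steps. Let $S$ be the total number of successes and $u(q)$ the final number of uses of $q$, so that $\sum_qu(q)\le rS$.

(1) *A point $q$ completes fewer than $B$ blocks, and every block in which it has a use has size at most $1+2u(q)/K$.*

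There are at most $n^2$ services, while completing $B$ blocks takes $K(2^{2J}-1)>n^2$ uses. A block of size $2^i>1$ is preceded by $K$ blocks of size $2^{i-1}$, so $u(q)\ge K2^{i-1}$.

(2) *A point $p$ has at most $rB$ failures, and is served with at most $rB$ values of $a(p)$.*

Let $t_1<\dots<t_g$ be the rounds in which $p$ fails without being reported, and put $t_0=0$. It is enough to show that $g+1\le rB$. Suppose $g\ge1$, and let $W$ be the witness found in round $t_g$. Then $W\subseteq V_{t_i}\setminus\{p\}$ for $1\le i\le g$. Since the first search in round $t_i$ failed, some $q\in W$ then had
$$b(q)>t_i-2^j\ge t_{i-1}.$$
Thus some member of $W$ completed a block in each of the disjoint intervals $(t_{i-1},t_i]$. By (1), $g\le r(B-1)$.

Call a success *repeated* if the same point is served again and its next service begins with the same values of $a(p)$ and $j$.

(3) *At most $nrBJ$ successes are not repeated.*

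The services of $p$ with given values of $a(p)$ and $j$ are consecutive among its services. Only the last of them can be a success that is not repeated. Now apply (2).

(4) *At most $nJ+S/2$ successes are repeated.*

Consider a repeated success of $p$ in round $s$, with the next service in round $e$. Both $s-a(p)$ and $e-a(p)$ lie in $[2^j,2^{j+1})$, so $e-s<2^j$. Some member $q$ of the witness is absent for the first time in round $e$. Charge the success to the use of $q$ that it recorded. No use is charged twice, and $e$ depends only on $q$.

Say that a block of $q$ *opens* in the round in which the preceding block is completed, and that block $0$ opens in round $0$. Suppose the charged use belongs to a block that opens in round $b$. Since $q$ was in $R_j$, we have $s-b\ge2^j>e-s$. Every later block of $q$ opens in some round $b'\ge s$, and therefore
$$e-b'\le e-s<\tfrac12(e-b).$$
Thus the quantity $e-b$ more than halves from each charged block of $q$ to the next. It lies between $1$ and $n$, so at most $J$ blocks of $q$ are charged. By (1), the number of charges is at most
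$$\sum_qJ\Bigl(1+\frac{2u(q)}K\Bigr)\le nJ+\frac{2JrS}{K}=nJ+\frac S2 .$$

(5) *The stated counts hold.*

By (3) and (4), $S\le2nJ+2nrBJ=O(nd^2\log^3n)$. By (2), the failures account for at most $2nrB$ further witness problems.

A completed block removes its point from at most $J$ sets and leads to at most $J$ later insertions. First insertions and final deletions add $O(nJ)$ changes, for a total of $O(nBJ)=O(nd\log^3n)$. We keep a list of the insertions scheduled for each round, and for each point a list of the witnesses containing it. The bookkeeping is then $O(r)$ per service and $O(J)$ per point or completed block. ∎

Deleting exactly the reported points in each round produces the layers. This gives a reduction of the same restricted kind as the one in [9], in which only yes or no answers are seen.

**Corollary 1.** *Suppose $P$ can be examined only through answers to extreme point problems. Then the depths of all points can be found deterministically from $O(nd^3\log^4n)$ answers. They can also be found from $O(n^{7/4}\log n)$ answers, with a constant independent of $d$.*

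**Proof.** A witness problem reduces to $O(d\log n)$ extreme point problems. After checking that $p\in\operatorname{conv}X$, order $X$ and put $W=\emptyset$. By binary search, find the shortest prefix $Y$ of $X$ with $p\in\operatorname{conv}(W\cup Y)$. If $Y$ is empty, stop. Otherwise add its last point to $W$, replace $X$ by the rest of $Y$, and repeat. By the minimality of each prefix, no point can be omitted from the final $W$. Hence $|W|\le d+1$ by Carathéodory's theorem. Theorem 2 now gives the first bound.

For the second, remove layers directly, at a cost of at most $n$ answers each, until a layer with at most $\Delta$ points appears. This takes at most $n(n/\Delta+1)$ answers. The remaining points lie in the hull of that layer, and so in a flat of dimension less than $\Delta$. They need $O(n\Delta^3\log^4n)$ answers. Take $\Delta=\lceil n^{1/4}/\log n\rceil$. ∎

In this model $\Omega(n\log n)$ answers are necessary even for $d=1$, since $n$ labelled points on a line admit at least $\lfloor n/2\rfloor!$ assignments of depths.

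## 7. Complexity of the depth problem

We now fix $d\ge4$ and convert the counts into running times. Constants may depend on $d$ and on $\varepsilon>0$. We use the following known result. It combines the dynamic halfspace structures of Agarwal and Matoušek [2] with the query algorithms of [1, 13]; see also [4].

**Fact.** *Let $N\le m\le N^D$. A set of at most $N$ halfspaces in general position in $\mathbf E^d$ can be maintained deterministically, in amortized time $O(m^{1+\varepsilon}/N)$ per insertion or deletion, so that each of the following takes time $O(N^{1+\varepsilon}/m^{1/D})$:*

(1) *finding the optimal vertex of their intersection, with its $d$ defining constraints, for a linear objective that has an optimum;*

(2) *finding the first bounding hyperplane met by a ray that starts in their intersection.*

The next lemma puts this in the form we need. The balancing argument is the one used in [4].

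**Lemma 2.** *Let $X\subseteq P$ be initially empty. An on-line sequence of $N\ge1$ insertions and deletions, mixed with $Q\ge1$ instances on $X$ of the four subproblems of Section 3, can be processed in time*
$$O\bigl((N+Q)^\varepsilon\,(N+Q+(NQ)^\alpha)\bigr).$$

**Proof.** We first reduce each subproblem to $O(1)$ queries. We may assume that $X$ is nonempty. For $\xi\in\mathbf E^{d-1}$ let $f_\xi$ be the vector $\xi$ with a last coordinate $1$ appended. For a small $\eta>0$, put
$$g_X(\xi)=\max_{x\in X}\,(f_\xi,x-p),\qquad \mu(X)=\min_{\|\xi\|_\infty\le1/\eta}g_X(\xi).$$
Computing $\mu(X)$ is a linear program in the $d$ variables $\xi,\zeta$. Its constraints are the bounds on $\xi$ and the inequalities $\zeta\ge(f_\xi,x)$ for $x\in X$. Only its objective, $\zeta-(f_\xi,p)$, depends on $p$. Define $\bar\mu$ in the same way, appending $-1$ in place of $1$.

If $p\notin\operatorname{conv}W$, some separating vector has a nonzero last coordinate. We may therefore take $\eta$ so small that, for all $p\in P$ and nonempty $W\subseteq P$,
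$$p\notin\operatorname{conv}W\quad\text{implies}\quad\min\{\mu(W),\bar\mu(W)\}<-\eta .\tag{$*$}$$

An optimal vertex for $\mu(X)$ gives a vector $\xi$ and a set $W\subseteq X$ of at most $d$ points with $g_X(\xi)=\mu(W)$. These programs are strictly feasible and have bounded optimal sets. Hence, after a sufficiently small perturbation of the constraints into general position, the query still gives $\xi$ and $W$ with
$$g_X(\xi)\le\mu(W)+\eta .$$
Compute $\mu(W)$ in constant time. If $\mu(W)<-\eta$, then $g_X(\xi)<0$ and $f_\xi$ separates $p$ from $X$. Treat $\bar\mu$ likewise, obtaining a set $\bar W$. If neither query yields a separator, then both $\mu(W\cup\bar W)$ and $\bar\mu(W\cup\bar W)$ are at least $-\eta$. By $(*)$, $p\in\operatorname{conv}(W\cup\bar W)$, and a witness is found among these points in constant time.

For a top point, add $(\delta,\delta^2,\dots,\delta^d)$ to $f$, with $\delta>0$ sufficiently small. The top point becomes the unique maximizer, and the last coordinate of the vector becomes nonzero. By scaling and symmetry, suppose the vector is $f_\xi$. The maximizer then corresponds to the first hyperplane $\zeta=(f_\xi,x)$ met when $\xi$ is held fixed and $\zeta$ descends from a large value. This is a ray query, in a second structure that omits the bounds on $\xi$. A still smaller perturbation of that structure does not change the answer.

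The small quantities are represented as successive infinitesimals, as in [10]. Each sign test involves a polynomial of bounded degree in boundedly many input points, so this costs a constant factor.

By the Fact, the total time is $O(m^{1+\varepsilon}+QN^{1+\varepsilon}/m^{1/D})$. Choose $m$ to be the number in $[N,N^D]$ nearest to $(NQ)^\alpha$. Then $m\le N+(NQ)^\alpha$ and $QN/m^{1/D}\le Q+(NQ)^\alpha$. If $N$ and $Q$ are not known in advance, keep an estimate of each, and double it and rebuild whenever it is exceeded. There are $O(\log(N+Q))$ rebuildings. Adjusting $\varepsilon$ gives the bound. ∎

**Theorem 3.** *For fixed $d\ge4$ and $\varepsilon>0$, there are deterministic algorithms that*

(a) *find the first $k$ layers in time $O(n^\varepsilon(n+(nH)^\alpha))$;*

(b) *find the depth of every point in time $O(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon})$;*

(c) *find extreme points under deletion in total time $O(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon})$.*

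**Proof.** (a) Apply Lemma 2 to $U$ and to each $Z_t$ in Theorem 1. The set $U$ has at most $2n$ updates and $2H$ queries, which is within the bound. The set $Z_t$ has $N_t=|L_t|$ updates and some number $Q_t$ of queries, where $\sum N_t=H$ and $\sum Q_t=O(n\log n)$. Since $2\alpha\ge1$, the Cauchy–Schwarz inequality gives
$$\sum_t(N_tQ_t)^\alpha\le\Bigl(\sum_t\sqrt{N_tQ_t}\Bigr)^{2\alpha}\le\Bigl(H\sum_tQ_t\Bigr)^\alpha=O\bigl((nH\log n)^\alpha\bigr).$$
The logarithms are absorbed by adjusting $\varepsilon$.

(b) Take $k=n$ in (a), so that $H=n$.

(c) Apply Lemma 2 to each of the $O(\log n)$ sets in Theorem 2. To query $R\setminus\{p\}$ when $p\in R$, delete $p$ and reinsert it afterwards. Each set has $O(n\log^3n)$ updates and queries. ∎

In five dimensions a smaller exponent would have a further consequence. *Hopcroft's problem* asks whether any of $n$ points in the plane lies on any of $n$ lines. The best published exponent for it known to us is $4/3$ [6]. Erickson [11] reduced it to halfspace emptiness in $\mathbf E^5$ by a quadratic lifting. We adapt his lifting to depth by adding three points for each line.

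**Theorem 4.** *Hopcroft's problem reduces in $O(n\log n)$ operations to deciding whether a set of at most $4n$ points in $\mathbf E^5$ has depth one.*

**Proof.** Vertical lines are handled by sorting. Scale the plane so that all the given points have $|x|\le\frac12$, and let $\phi(x,y)=(x,y,x^2,xy,y^2)$. For a line $\ell$ with equation $y=ax+b$, put
$$\gamma_\ell(x)=\phi(x,ax+b),\qquad w_\ell=\tfrac14\gamma_\ell(-1)+\tfrac12\gamma_\ell(0)+\tfrac14\gamma_\ell(1).$$
Let $P$ consist of the images under $\phi$ of the given points, together with $\gamma_\ell(-1)$, $\gamma_\ell(1)$ and $w_\ell$ for each line. Remove duplicates by sorting.

A quadratic polynomial on the plane corresponds under $\phi$ to an affine function on $\mathbf E^5$. The squared distance from $z$ gives a function that vanishes at $\phi(z)$ and is positive on the rest of $P$. So every point of $P$ of the form $\phi(z)$ is extreme.

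The polynomial $(y-ax-b)^2$ gives a function that is nonnegative on $P$. It vanishes only at $w_\ell$, at $\gamma_\ell(\pm1)$, and at the images of given points on $\ell$. Only these points can occur in a convex combination equal to $w_\ell$. They lie in the plane of the parabola $\gamma_\ell$, on which the first and third coordinates are affine coordinates. In those coordinates $w_\ell=(0,\frac12)$, $\gamma_\ell(\pm1)=(\pm1,1)$, and a given point on $\ell$ is $(x,x^2)$.

If no given point lies on $\ell$, then $w_\ell$ is extreme. If one does, the triangle with vertices $(\pm1,1)$ and $(x,x^2)$ contains the segment from $(0,|x|)$ to $(0,1)$, and so contains $w_\ell$. Hence $P$ has depth one exactly when there is no incidence. ∎

## 8. Conclusion

The quadratic number of extreme point problems in the reduction of Dobkin and Reiss is not needed. With $O(n)$ separating hyperplanes and scans, $O(n\log n)$ of them determine all depths in any dimension. In each fixed dimension $d\ge4$, all the layers can be found within a factor $n^\varepsilon$ of the known time for the first. For $d=5$, and inputs that may be degenerate, a smaller exponent would also give one for Hopcroft's problem.

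Two gaps remain. When only yes or no answers are available and the dimension is unrestricted, the number of answers required lies between $\Omega(n\log n)$ and $O(n^{7/4}\log n)$. Also, our reductions lose only logarithmic factors in fixed dimension, so the factor $n^\varepsilon$ in Theorem 3 comes from the dynamic data structures. We have not tried to remove it.
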